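# Stochastic Variational Inference without Assumptions on the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic variational inference (SVI) answers a posterior query about a probabilistic program by tuning a second program, the guide. Its known guarantees depend on properties of the model that must be verified first, such as matching supports, integrability and smoothness. We show how to drop all of them. We allow the guide to retry a draw, and we minimise the KL divergence from its output to the exact posterior plus a price for each retry. The gradient of this objective is given by a score estimator with log-weights cut off from below, and the value of the objective bounds both its curvature from above and the noise of the estimator. As a result, SVI reaches an approximately stationary point after polynomially many program runs, for every model with a finite nonzero normalising constant.

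For log-concave posteriors the guarantee is global. An annealed version matches the KL divergence of the best Gaussian up to $\zeta$, with at most $\zeta$ retries on average. Its cost is polynomial in the dimension, in $1/\zeta$ and in the logarithm of the conditioning. Without retries, this task needs exponentially many evaluations of the model.

## 1 Introduction

A probabilistic programming language lets its users write almost any model and promises to do inference for them. SVI is a standard way to keep this promise [Wingate and Weber 2013; Ranganath et al. 2014]. It minimises the KL divergence from a parameterised guide to the posterior by stochastic gradient descent.

Lee, Yu, Rival and Yang [2020] showed that even the most permissive SVI algorithm, the score estimator, relies on six requirements. They concern the supports of model and guide, the finiteness and differentiability of the objective, and the exchange of derivatives with integrals. Natural programs violate them. Lee et al. gave sufficient conditions and static analyses for programs with boundedly many normal variables and controlled growth. They left unboundedly many variables and heavy tails open. Later convergence theorems also restrict the model, typically to one with a smooth log-density.

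This paper asks whether SVI can be guaranteed to work for *every* model. Our answer is positive after one change. The guide may discard a draw and try again, and each retry is charged a price $\lambda$. The error is still the exact KL divergence to the exact posterior. The one remaining requirement concerns the guide alone, and we discharge it once for two standard families.

Our contributions are the following.

- We solve for the best retry strategy and show that the resulting objective controls its own gradient noise (§4).
- We prove a polynomial convergence bound for all models (Theorem 5.4). For an arbitrary program whose runs are cut off after $T$ steps, $\tilde O(T\lambda^4/\varepsilon^4)$ runs give an $\varepsilon$-stationary point. Here $\lambda$ need only bound the gap between the log normalising constant and the median initial log-weight (Corollary 5.5).
- For log-concave posteriors, smooth or not, we compete with the globally best Gaussian at a cost polylogarithmic in the conditioning (Theorem 6.2). No efficient black-box algorithm can do this without retries (Theorem 6.3).
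- For Gaussian guides and every model, we show that a stationary point whose value is below an absolute constant is a global minimum (Theorem 6.4).

Proofs not given in the text are in the Appendix.

## 2 Requirements and Retries by Examples

### 2.1 Two obstacles

The first obstacle is that the requirements are fragile. In the regression example of Lee et al. [2020, Figure 2], a scale variable is uniform on $[0,10]$ in the model and normal in the guide. The KL divergence is infinite, and it stays infinite under both repairs considered there. In the original pair, the guide almost never produces an offending value.

The second obstacle is that the requirements give unbiasedness but not convergence. Take the model $\mathcal N(0,1)$ and the guide $\mathcal N(\theta,1)$, which meet all six. With one sample and learning rate $1/n$, the score estimator performs
$$\theta_{n+1}=\theta_n\big(1-z_n(z_n+\theta_n/2)/n\big),\qquad z_n\sim\mathcal N(0,1).$$
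If $|\theta_{n+1}|<2|\theta_n|$, then $|z_n|\,|z_n+\theta_n/2|<3n$. One factor is at least $|\theta_n|/4$, so the other is below $12n/|\theta_n|$. This has probability at most $20n/|\theta_n|$. Summing over $n$, we find that $|\theta_n|$ at least doubles at every step with probability at least $1-80/|\theta_1|$.

### 2.2 Retrying

Both obstacles come from the lower tail of the log-weight $\ell=\log(p/q)$, where $p$ and $q$ are the densities of model and guide. The upper tail is harmless, because $\mathbb E_q e^{\ell}$ is at most the normalising constant. So we wrap the guide in a loop that rejects draws of very low weight:
$$\mathsf{Retry}(q,t)\ \equiv\ \text{draw } r\sim q;\ \text{ return } r \text{ with probability } \min(1,e^{\ell(r)-t});\ \text{ otherwise start again.}$$

The matching change to SVI is small. The score estimator with a batch baseline weights its $N$ samples by $\ell_i-\bar\ell$, where $\bar\ell$ is the batch mean. We weight them by
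$$(\ell_i-\hat\tau)^+-\lambda,\qquad\text{where }\hat\tau\text{ solves }\ \frac1N\sum_i(\ell_i-\hat\tau)^+=\lambda .$$
If no $\ell_i$ is more than $\lambda$ below $\bar\ell$, the two rules coincide. The second also makes sense when some $\ell_i=-\infty$.

## 3 Notations and Standard Facts

We fix a $\sigma$-finite measure space $(\Omega,\rho)$ of traces and identify probability densities with their measures. A *model* is a measurable $p:\Omega\to[0,\infty)$ with $Z=\int p\,d\rho\in(0,\infty)$. Its *posterior* is $\pi=p/Z$. The density semantics of Lee et al. [2020, §4.3] gives such a $p$ for every while program with sampling and scoring whose normalising constant is finite and nonzero.

For a density $q$, the log-weight $\ell=\log(p/q)\in[-\infty,\infty)$ is defined $q$-almost surely, and
$$\mathbb E_q\,e^{\ell}\le Z. \tag{1}$$
We write $x^\pm=\max(\pm x,0)$, $\|\cdot\|_m$ for the $L^m$ norm of a random variable, and $|\cdot|$ for Hilbert norms, including the Frobenius norm. The standard Gaussian is $\gamma$. The letters $C$ and $c$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors. Algorithms use exact real arithmetic.

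We use the following facts [Boucheron et al. 2013; Janson 1997; Ledoux and Talagrand 1991].

- **(F1)** $\mathrm{KL}(\nu\|\pi)$ is at least $\int(\sqrt\nu-\sqrt\pi)^2$ and at least $\frac12(\int|\nu-\pi|)^2$. It is at most the $\chi^2$-divergence, and is lower semicontinuous in $L^1(\rho)$. For $f\ge0$, $\mathbb E_\nu f\le \mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^f$.
- **(F2)** If $X$ is a polynomial of degree at most two in Gaussian variables, or an $L^2$ limit of such polynomials, then $\|X\|_m\le(m-1)\|X\|_2$ for $m\ge2$.
- **(F3)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $t\ge 0$ with probability at most $e^{-dt^2/2}$.
- **(F4)** If $\bar X$ averages $N$ independent copies of a variable $X$ in a separable Hilbert space, then $\|\bar X-\mathbb EX\|_m\le C\sqrt{m/N}\,\|X\|_m$ for $m\ge2$.

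## 4 Retry Wrappers and Their Objective

### 4.1 The optimal wrapper

A *wrapper* for $q$ is any procedure that draws independent samples $r_1,r_2,\dots$ from $q$, decides when to stop, and returns one of them. Let $\nu$ be its output law and $M$ its expected number of draws. Then $\nu\le Mq$, because
$$\nu(A)\le\sum_i\Pr[r_i\text{ is drawn}]\,q(A)=Mq(A).$$
Conversely, rejection sampling realises any $\nu\le Mq$ with $M$ draws on average. For a price $\lambda\ge4$, our objective is therefore
$$F(q)=\inf\big\{\mathrm{KL}(\nu\|\pi)+\lambda(M-1)\ :\ \nu\text{ a probability density},\ \nu\le Mq\big\}. \tag{2}$$

The wrapper $\mathsf{Retry}(q,t)$ accepts with probability $a_t=\min(1,e^{\ell-t})$. Its cost is $M_t=1/\mathbb E_qa_t$ and its law is $\nu_t=M_ta_tq$.

**Theorem 4.1.** *Suppose $q(p>0)>0$. There is a unique $\tau$ with $\mathbb E_q(\ell-\tau)^+=\lambda$. Put*
$$\eta=(\ell-\tau)^+,\qquad(a,M,\nu)=(a_\tau,M_\tau,\nu_\tau),\qquad L=\log Z-\tau+\log M .$$

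*(a) For every density $\nu'\ll q$ with $\mathbb E_{\nu'}\eta<\infty$,*
$$\mathrm{KL}(\nu'\|\pi)=\mathrm{KL}(\nu'\|\nu)+L-\mathbb E_{\nu'}\eta. \tag{3}$$

*(b) The pair $(\nu,M)$ attains the infimum in (2). Moreover, $\mathrm{KL}(\nu\|\pi)=L-M\lambda$ and $F(q)=L-\lambda$.*

*(c) $F(q)\le\mathrm{KL}(q\|\pi)$, with equality if $\ell$ is integrable and $\ell\ge\mathbb E_q\ell-\lambda$ almost surely. As $\lambda\to\infty$, $F(q)$ increases to $\mathrm{KL}(q\|\pi)$.*

Thus $F$ is finite as soon as guide and model overlap. We keep the notation of this theorem for the rest of the paper.

### 4.2 Bounds that hold for all models

The next lemma takes the place of the integrability conditions on the model.

**Lemma 4.2.** *Suppose $F(q)\le\Delta$. Put $\Lambda=\lambda+\Delta$ and $\kappa=\Lambda/\lambda$. Then, for all $t\ge0$,*
$$M\le\kappa,\qquad q(\eta>\Lambda+t)\le e^{-t},\qquad\mathbb E_q\eta^2\le2\Lambda\lambda,\qquad q(\eta>1)\ge\frac1{2\kappa}.$$

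The following one takes the place of smoothness.

**Lemma 4.3.** *Let $F(q)<\infty$, and let $q'=q(1+f)$ be a density with $f\in L^2(q)$ and $\bar f:=\mathbb E_\nu f>-1$. Let $(\nu',M')$ be the optimal pair for $q'$. Then $M/(1+\bar f)\ge1$ and*
$$\mathrm{KL}(\nu'\|\nu)-M'\,\mathbb E_q[\eta f]\ \le\ F(q')-F(q)\ \le\ -\frac M{1+\bar f}\Big(\mathbb E_q[\eta f]-\frac{\mathbb E_qf^2}{1+\bar f}\Big).$$

Finally, the threshold need not be known exactly.

**Lemma 4.4.** *If $|t-\tau|\le\omega\le1$, then*
$$\mathrm{KL}(\nu_t\|\pi)+\lambda(M_t-1)\le F(q)+4M\omega,\qquad\mathrm{KL}(\nu_t\|\pi)\le\mathrm{KL}(\nu\|\pi)+\omega(1+M\lambda).$$

## 5 Stochastic Variational Inference

### 5.1 The requirement on the guide

**Definition 5.1.** Let $P,\beta\ge1$, and let $\mathcal H$ be a separable Hilbert space. A guide $(q_\theta)$ is *$(P,\beta)$-regular* if each $\theta$ has a *score* $s_\theta:\Omega\to\mathcal H$ and an *update* $u\mapsto\theta\oplus u$, defined for $|u|\le1/\beta$, such that under $q_\theta$:

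- **(G1)** $\mathbb E\langle u,s_\theta\rangle^2\le|u|^2$ for all $u$, and $\mathbb E\exp(|s_\theta|/\sqrt P)\le2$;
- **(G2)** $q_{\theta\oplus u}=q_\theta\,(1+\langle u,s_\theta\rangle+e_u)$ with $\|e_u\|_2\le\beta|u|^2$.

Integrating (G2) shows that $\mathbb Es_\theta=0$. The definition does not mention $p$. We use two instances.

The *Gaussian guide* on $\mathbb R^d$ is the law of $\mu+Sz$, with $z\sim\gamma$ and $S$ invertible. Its score is $s=(z,(zz^\top-I)/\sqrt2)$, a vector paired with a symmetric matrix. Its update is the Gaussian $q_{\theta\oplus u}\propto q_\theta e^{\langle u,s\rangle}$. This is the usual natural-gradient update [Amari 1998].

The *program guide* is derived from an arbitrary model program, as in Wingate and Weber [2013]. It has parameters $(\mu_\alpha,\sigma_\alpha)$ for each of the countably many sample names $\alpha$. It executes the program, but answers a sample statement named $\alpha$ with $\mu_\alpha+\sigma_\alpha z_\alpha$, where $z_\alpha$ is standard normal. A run *fails* if it meets an error, such as a repeated name, or is unfinished after $T$ steps. Failed runs are recorded in a second copy of the trace space, on which $p=0$. So $\pi$ is still the posterior of the untruncated program.

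The score of the program guide has the entry $(z_\alpha,(z_\alpha^2-1)/\sqrt2)$ at each visited name and zero elsewhere. Its update applies the one-dimensional Gaussian update to each name.

**Lemma 5.2.** *The Gaussian guide is $(Cd^2,100)$-regular. Every program guide is $(CT,100)$-regular.*

Write $F(\theta)=F(q_\theta)$, and let $\nabla F(\theta)$ be the derivative of $u\mapsto F(\theta\oplus u)$ at $0$. For the Gaussian guide, $|\nabla F|$ is the Fisher norm of the gradient, which is invariant under affine changes of variables.

**Theorem 5.3.** *For every model, every regular guide and every $\theta$ with $F(\theta)<\infty$, the derivative exists and*
$$\nabla F(\theta)=-M\,\mathbb E_{q_\theta}[\eta\,s_\theta].$$

### 5.2 The algorithm and its convergence

The algorithm takes $\theta_0$, a bound $\Delta\ge F(\theta_0)$, and $\varepsilon,\delta\in(0,1)$. With $\Lambda$ and $\kappa$ as in Lemma 4.2, it sets $h=1/(16\beta\Lambda)$ and $\varepsilon_1=\varepsilon/(4\kappa)$. Then it repeats the following steps.

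1. Draw $r_1,\dots,r_N$ from $q_\theta$ and compute their log-weights $\ell_i$.
2. Solve $\frac1N\sum_i(\ell_i-\hat\tau)^+=\lambda$, and put $G=\frac1N\sum_i\big((\ell_i-\hat\tau)^+-\lambda\big)s_\theta(r_i)$.
3. If $|G|\le2\varepsilon_1$, return $\mathsf{Retry}(q_\theta,\hat\tau)$. Otherwise set $\theta\leftarrow\theta\oplus hG$.

The equation in step 2 is solved by sorting. The algorithm aborts if all $\ell_i=-\infty$ or if $|hG|>1/\beta$.

**Theorem 5.4.** *Consider any model and any $(P,\beta)$-regular guide. Let*
$$K=\Big\lfloor\frac{256\,\beta\Lambda\Delta\kappa^2}{\varepsilon^2}\Big\rfloor+1,\qquad N=\Big\lceil\frac{C\,P\Lambda^2\kappa^4}{\varepsilon^2}\Big(2+\log\frac K\delta\Big)^5\Big\rceil .$$
*With probability at least $1-\delta$, every update decreases $F$, and the algorithm returns within $K$ iterations with $|\nabla F(\theta)|\le\varepsilon$ and $|\hat\tau-\tau|\le\varepsilon_1$. The law $\hat\nu$ and cost $\hat M$ of the returned sampler then satisfy*
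$$\mathrm{KL}(\hat\nu\|\pi)+\lambda(\hat M-1)\le F(\theta)+\varepsilon\le F(\theta_0)+\varepsilon .$$

The model enters these bounds only through the initial value $\Delta$, and a single quantile is enough to bound that value.

**Corollary 5.5.** *Take any program with $0<Z<\infty$ and its program guide. Suppose that a run of the initial guide has $\ell\ge\log Z-\lambda$ with probability at least $1/2$. Then the conclusion of Theorem 5.4 is reached after $\tilde O(T\lambda^4/\varepsilon^4)$ runs of at most $T$ steps each.*

*Proof.* In (2), take for $\nu$ the initial guide conditioned on the stated event. This gives $F(\theta_0)\le\lambda+\log2+\lambda\le3\lambda$. Apply Lemma 5.2 and Theorem 5.4 with $\Delta=3\lambda$. ∎

If $1/2$ is replaced by any $A>0$, the same argument gives a bound polynomial in $1/A$. The program may branch, loop, diverge with positive probability, and use arbitrary measurable primitives.

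## 6 Conditions for Global Optimality

This section uses the Gaussian guide on $\mathbb R^d$. We write $\mathrm{KL}^*$ for the infimum of $\mathrm{KL}(q\|\pi)$ over all Gaussians $q$, which is the global optimum of ordinary SVI.

### 6.1 Log-concave posteriors

Let $p=e^{-V}$ with $V$ convex. We do not rely on convexity of $F$. Also, the best Gaussian may be extremely far from the current guide, so multiplying the gradient by the distance gives nothing useful. The next lemma avoids this by testing stationarity against a slightly non-affine transport. Its bound involves neither the dimension nor any distance.

**Lemma 6.1.** *Let $\pi$ be log-concave and $0<\omega\le1/8$. If $F(\theta)\le\omega\lambda$ and $|\nabla F(\theta)|\le\omega/(256\lambda)$, then*
$$\mathrm{KL}(\nu\|\pi)\le(1+4\omega)\,\mathrm{KL}^*+8\sqrt\omega .$$

*Annealed SVI* starts from $\gamma$ and runs the algorithm of §5.2 on the models $p^t$ for $t=1/R,2/R,4/R,\dots,1$. Each stage starts where the previous one stopped.

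**Theorem 6.2.** *Let $p=e^{-V}$ with $V$ convex, and let $R\ge2$ be a power of two with*
$$\mathbb E_\gamma V-\inf V\le R,\qquad\mathbb E_\pi|x|^2\le dR^2 .$$
*Let $\zeta,\delta\in(0,1)$. With parameters depending only on $d,R,\zeta,\delta$, annealed SVI makes $\mathrm{poly}(d,\log R,1/\zeta,\log(1/\delta))$ evaluations of $p$. With probability at least $1-\delta$, it returns a sampler with*
$$\mathrm{KL}(\hat\nu\|\pi)\le\mathrm{KL}^*+\zeta,\qquad\hat M\le1+\zeta .$$

For comparison, suppose that $k^{-1}I\preceq\nabla^2V\preceq kI$ and that the mode has norm at most $k$. Then we can take $\log R=O(\log(2dk))$, whereas the standard guarantees for SVI are polynomial in $k$.

### 6.2 Retries are necessary

The bound $\hat M\le1+\zeta$ cannot be replaced by $\hat M=1$, even for models that pass verification.

**Theorem 6.3.** *For all large $d$ there is a family of loop-free, log-concave models on $\mathbb R^d$ with the following properties.*

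*(a) Each satisfies the affine-exponential condition of Lee et al. [2020, §6.2], meets the hypotheses of Theorem 6.2 with $\log R=O(d)$, and has $\mathrm{KL}^*\le1$.*

*(b) Suppose that a randomised algorithm queries $p$ and its derivatives at no more than $e^{cd}$ points and outputs a Gaussian $q$. Then on some model of the family, $\mathrm{KL}(q\|\pi)\ge cd$ with probability at least $1/2$.*

### 6.3 Arbitrary posteriors

Without log-concavity there can be poor local minima. There cannot, however, be a spurious one that approximates the posterior very well.

**Theorem 6.4.** *There are absolute constants $c_0,C>0$ such that, for every $d$, every model on $\mathbb R^d$ and every $\lambda\ge4$,*
$$F(\theta)\le c_0\quad\Longrightarrow\quad F(\theta)-\inf_{\theta'}F(\theta')\le C\,|\nabla F(\theta)|^2 .$$

In particular, if the algorithm of Theorem 5.4 ever reaches the level $c_0$, its final parameter is globally optimal up to $C\varepsilon^2$.

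## 7 Related Work, Conclusion and Limitation

*Related work.* The verification programme of Lee et al. [2020] has been pursued through type systems for support match [Lew et al. 2020; Wang et al. 2021], smoothness analysis [Lee et al. 2023], and a typed language with an asymptotic convergence theorem [Khajwal et al. 2023]. Each accepts a restricted class of programs. Convergence rates for SVI were proved by Lambert et al. [2022], Domke et al. [2023] and Kim et al. [2023], and more recently by Labarrière et al. [2026] and Vaidyan et al. [2026]. These results assume regularity of the target. We know of no earlier polynomial bound that covers all models.

Rejection inside a variational family is due to Grover et al. [2018], and was developed by Jankowiak and Phan [2024]. The acceptance rule $a_t$ is the rejection control of Liu et al. [1998]. Verine et al. [2024] proved it optimal for a fixed budget, so the form of the wrapper in Theorem 4.1 is known. What we add is the linear price, its threshold equation, and the resulting bounds and convergence theorems.

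Step 2 of our algorithm is a rescaled sparsemax [Martins and Astudillo 2016]. Reshaping sample weights before a natural-gradient step is familiar from evolution strategies [Ollivier et al. 2017]. For bounded rewards, smoothness of a policy-gradient objective is known to depend only on the policy [Papini et al. 2022]. Lemmas 4.2 and 4.3 obtain a similar effect without boundedness.

Lemma 6.1 builds on displacement convexity [McCann 1997] and on the convexity of Gaussian variational inference [Challis and Barber 2013]. The annealing follows Kalai and Vempala [2006]. The proof of Theorem 6.3 hides a steep wall in a random direction, a device also used by Park et al. [2026].

*Conclusion.* Once a guide may retry at a price, SVI has a finite objective, a valid gradient formula and a polynomial convergence bound on every model that the guide overlaps. Regularity has to be verified only for the guide family.

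*Limitation.* For general models we obtain stationarity of $F$. We do not obtain global optimality, or stationarity of the unwrapped KL divergence. The algorithm needs the bound $\Delta$, and hence an upper bound on $\log Z$. The returned sampler evaluates the model at each draw. Guides with moving supports are not regular, and for neural guides (G1) and (G2) must be checked separately. We have not optimised the exponents, which are large in Theorem 6.2, and we report no experiments.

## A Proofs of Lemmas and Theorem in §4

**Proof of Theorem 4.1.** Since $x^+\le e^x$, the function $t\mapsto\mathbb E_q(\ell-t)^+$ is finite by (1) and tends to $0$ as $t\to\infty$. It is continuous, and strictly decreasing where positive. It tends to $\infty$ as $t\to-\infty$ because $q(p>0)>0$. So $\tau$ exists and is unique.

(a) On $\{q>0\}$ we have $aq=pe^{-\tau-\eta}$, that is, $\nu=\pi e^{L-\eta}$. If $\nu'(p=0)>0$, both sides of (3) are infinite. Otherwise, integrate $\log(\nu'/\pi)=\log(\nu'/\nu)+L-\eta$ against $\nu'$.

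(b) We have $a=1$ wherever $\eta>0$, so $a\eta=\eta$ and $\mathbb E_\nu\eta=M\lambda$. By (3), $\mathrm{KL}(\nu\|\pi)=L-M\lambda$, and $(\nu,M)$ has value $L-\lambda$ in (2). If $\nu'\le M'q$, then $\mathbb E_{\nu'}\eta\le M'\lambda$. By (3), the value of $(\nu',M')$ is at least $L-\lambda$.

(c) The pair $(q,1)$ is feasible. Under the stated condition, $\tau=\mathbb E_q\ell-\lambda$ and $a=1$, so this pair is optimal. Finally, $F(q)$ is nondecreasing in $\lambda$. If it is unbounded, then $\mathrm{KL}(q\|\pi)=\infty$. If it is bounded, then $M\to1$ and $\int|\nu-q|\le2(M-1)\to0$. Lower semicontinuity then gives $\mathrm{KL}(q\|\pi)\le\lim F(q)$. ∎

**Proof of Lemma 4.2.** We have $L=F(q)+\lambda\le\Lambda$. Since $L-M\lambda\ge0$, we get $M\le\kappa$. By (1),
$$\mathbb E_qe^{\ell-\tau}\le Ze^{-\tau}=e^L/M\le e^\Lambda ,$$
and Markov's inequality gives the tail bound. Hence $Y=(\eta-\Lambda)^+$ has $\mathbb EY\le1$ and $\mathbb EY^2\le2$.

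From $\eta^2\le\Lambda\eta+\Lambda Y+Y^2$ we get $\mathbb E\eta^2\le\Lambda\lambda+\Lambda+2\le2\Lambda\lambda$. From $\eta\le1+\Lambda\mathbf 1_{\eta>1}+Y$ we get $q(\eta>1)\ge(\lambda-2)/\Lambda\ge1/(2\kappa)$. ∎

**Proof of Lemma 4.3.** For the lower bound, use (3) and $\mathbb E_{\nu'}\eta\le M'\mathbb E_{q'}\eta=M'(\lambda+\mathbb E_q[\eta f])$.

For the upper bound, keep the old acceptance function. Put $\tilde M=M/(1+\bar f)$ and $\tilde\nu=\tilde Maq'=\nu(1+f)/(1+\bar f)$. This is a probability density with $\tilde\nu\le\tilde Mq'$, so $\tilde M\ge1$. Since $a\eta=\eta$, we have $\mathbb E_{\tilde\nu}\eta=\tilde M(\lambda+\mathbb E_q[\eta f])$. By (3),
$$F(q')\le\mathrm{KL}(\tilde\nu\|\pi)+\lambda(\tilde M-1)=F(q)+\mathrm{KL}(\tilde\nu\|\nu)-\tilde M\,\mathbb E_q[\eta f].$$
The $\chi^2$ bound gives $\mathrm{KL}(\tilde\nu\|\nu)\le\mathrm{Var}_\nu(f)/(1+\bar f)^2\le\tilde M\,\mathbb E_qf^2/(1+\bar f)$. ∎

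**Proof of Lemma 4.4.** Where $\nu>0$, the quantity $\log(a_t/a)$ lies between $0$ and $\tau-t$. So does $\log(M/M_t)=\log\mathbb E_\nu[a_t/a]$. Therefore $|\log(\nu_t/\nu)|\le\omega$ and $M_t\le3M$. By (3),
$$\mathrm{KL}(\nu_t\|\pi)+\lambda(M_t-1)=F(q)+\mathrm{KL}(\nu_t\|\nu)+M_t\,\mathbb E_q[(1-a_t)\eta].$$
If $a_t<1$, then $\ell<t$ and so $\eta\le\omega$. The last two terms thus add up to at most $\omega+3M\omega\le4M\omega$. The second claim follows from (3) and $\mathbb E_{\nu_t}\eta\ge e^{-\omega}M\lambda\ge(1-\omega)M\lambda$. ∎

## B Proofs of Lemma and Theorems in §5

**Proof of Lemma 5.2.** For the Gaussian guide, $X=\langle u,s\rangle$ is a centred polynomial of degree at most two with $\mathbb EX^2=|u|^2$. For $|u|\le1/100$, (F2) gives
$$\|e^X-1-X\|_2\le\sum_{k\ge2}\frac{(2k|u|)^k}{k!}\le\sum_{k\ge2}(2e|u|)^k\le32|u|^2 .$$
So $\mathbb Ee^X=1+y$ with $0\le y\le32|u|^2$. Then
$$e_u=\frac{(e^X-1-X)-y(1+X)}{1+y}$$
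has $\|e_u\|_2\le100|u|^2$. Also $|s|^2=(|z|^4+d)/2$, so $|s|\le|z|^2+\sqrt d$, and (G1) holds with $P=Cd^2$.

For the program guide, draw the whole table $(z_\alpha)$ in advance. Let $X$ be the sum over *all* names of $\langle u_\alpha,(z_\alpha,(z_\alpha^2-1)/\sqrt2)\rangle$. The estimates above apply to $X$. By independence, $e^X/\mathbb Ee^X$ is the density of the updated law of the table with respect to the old law.

The event that a run visits exactly a given set of names depends only on the entries at those names. So, given the trace $r$, the unvisited entries keep their original law. It follows that
$$\mathbb E[X\mid r]=\langle u,s(r)\rangle,\qquad\mathbb E\big[e^X/\mathbb Ee^X\ \big|\ r\big]=q_{\theta\oplus u}(r)/q_\theta(r).$$
Conditional expectation contracts $L^2$, which gives (G2) and the first half of (G1).

List the visited entries in order and pad them with fresh normals to a vector $y\in\mathbb R^T$. This vector is standard Gaussian. With $Y=(\sum_iy_i^4)^{1/4}$, we have $|s|\le Y^2+\sqrt T$. The function $Y$ is 1-Lipschitz and has mean at most $(3T)^{1/4}$. So (F3) gives the second half of (G1) with $P=CT$. ∎

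**Proof of Theorem 5.3.** Let $q'=q_{\theta\oplus u}=q(1+f)$ and $g=\mathbb E_q[\eta s]$. By Lemma 4.2 and regularity, $\|f\|_2$ and $\bar f$ are $O(|u|)$, and $\mathbb E_q[\eta f]=\langle g,u\rangle+O(|u|^2)$. By Lemma 4.3, it suffices to show that $M'\to M$ as $u\to0$.

We have $q'\to q$ in $L^1(\rho)$. For fixed $t$, the integrand $q'(\log(p/q')-t)^+$ is continuous in the value of $q'$ and is bounded by $pe^{-t}$. By dominated convergence along subsequences, its integral tends to $\mathbb E_q(\ell-t)^+$. This limit is strictly decreasing near $\tau$, so the threshold $\tau'$ of $q'$ tends to $\tau$. Hence $1/M'=\int\min(q',pe^{-\tau'})\,d\rho\to1/M$. ∎

**Proof of Theorem 5.4.** Consider an iteration that starts with $F(\theta)\le\Delta$. Put $g=\mathbb E[\eta s]$ and $m=2+\log(K/\delta)$.

*Estimation.* By Lemma 4.2 and (G1), $\|\eta-\lambda\|_{2m}\le Cm\Lambda$ and $\|s\|_{2m}\le Cm\sqrt P$. Apply (F4) and Markov's inequality to the four variables
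$$(\eta-\lambda)s/\sqrt P,\qquad\eta,\qquad\mathbf 1_{\eta>1},\qquad|s|/\sqrt P .$$
With probability at least $1-4e^{-m}\ge1-\delta/K$, all four batch means are within $\sigma=Cm^{5/2}\Lambda/\sqrt N$ of their expectations. If the constant in $N$ is large enough, then $\sigma\le\varepsilon_1/(9\kappa\sqrt P)$. Assume this event.

By Lemma 4.2, a fraction at least $1/(4\kappa)$ of the batch has $\ell_i>\tau+1$. So $t\mapsto\frac1N\sum_i(\ell_i-t)^+$ decreases at rate at least $1/(4\kappa)$ on $(-\infty,\tau+1]$. At $\tau$ it is within $\sigma$ of $\lambda$. Therefore $|\hat\tau-\tau|\le4\kappa\sigma\le\varepsilon_1$. Since $\mathbb E|s|\le\sqrt P$,
$$|G-g|\le\sigma\sqrt P+|\hat\tau-\tau|\cdot2\sqrt P\le9\kappa\sigma\sqrt P\le\varepsilon_1 .$$

*Stopping.* If $|G|\le2\varepsilon_1$, then $|\nabla F(\theta)|=M|g|\le3\kappa\varepsilon_1\le\varepsilon$. Lemma 4.4 gives the bound on the returned sampler, because $4M\varepsilon_1\le\varepsilon$.

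*Descent.* Otherwise $\langle g,G\rangle\ge|G|^2/2$. By (G1), $|g|\le\|\eta\|_2\le\sqrt{2\Lambda\lambda}$. So $|G|\le2\sqrt{\Lambda\lambda}$, and $u=hG$ has $|u|\le1/(8\beta\sqrt\kappa)$. In particular, the update is defined.

Write $q_{\theta\oplus u}=q_\theta(1+f)$. Then $\|f\|_2\le2|u|$ and $|\bar f|\le\sqrt\kappa\,\|f\|_2\le1/4$. Using $\|\eta\|_2\le2\Lambda$ and $h\le1/64$, we get
$$\mathbb E[\eta f]\ge\tfrac12h|G|^2-2\Lambda\beta h^2|G|^2=\tfrac38h|G|^2,\qquad\frac{\mathbb Ef^2}{1+\bar f}\le\tfrac{16}3h^2|G|^2\le\tfrac18h|G|^2 .$$
By Lemma 4.3, $F$ decreases by at least $h|G|^2/4\ge h\varepsilon_1^2$.

So the bound $F\le\Delta$ is preserved. Since $F\ge0$ and $K>\Delta/(h\varepsilon_1^2)$, there cannot be $K$ such descents. A union bound over the first $K$ iterations finishes the proof. ∎

## C Proofs of Lemma and Theorems in §6

**Proof of Lemma 6.1.** After an affine change of variables and a rescaling of $p$, we may assume $q_\theta=\gamma$ and $\pi=e^{-V}$. Fix a Gaussian $q^*$ with $\mathrm{KL}(q^*\|\pi)<\infty$; if there is none, the claim is trivial. Then $V$ is finite everywhere, and hence continuous. Write $q^*$ as the law of $z+U(z)$, where $z\sim\gamma$, $U(z)=b+Bz$, and $B$ is symmetric with $I+B\succ0$. Lemma 4.2 with $\Delta=\omega\lambda$ gives
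$$M\le1+\omega,\qquad M\|\eta\|_2\le4\lambda .$$

*Step 1: a transport inequality.* For a vector field $\xi$, put $\mathcal S\xi=\langle\xi,z\rangle-\operatorname{div}\xi$. Let $w\ge0$ be smooth and bounded with bounded gradient, and let $\xi=wU$. We claim that
$$\mathbb E_\nu\big[w\,(V(z+U)-V(z))-\operatorname{div}\xi\big]\ \ge\ -M\,\mathbb E_\gamma[\eta\,\mathcal S\xi]. \tag{4}$$

First let $w$ have compact support. For small $t>0$, the map $\Phi_t=\mathrm{id}+t\xi$ is a diffeomorphism and $tw\le1$. Let $\nu^t$ and $\gamma^t$ be the images of $\nu$ and $\gamma$ under $\Phi_t$. Then $\nu^t\le M\gamma^t$, and $\gamma^t/\gamma=1+t\,\mathcal S\xi+O(t^2)$ uniformly. By (3),
$$\mathrm{KL}(\nu^t\|\pi)-\mathrm{KL}(\nu\|\pi)\ge-M(\mathbb E_{\gamma^t}\eta-\lambda)=-tM\,\mathbb E_\gamma[\eta\,\mathcal S\xi]+O(t^2).$$
By a change of variables, the left side equals $\mathbb E_\nu[V\circ\Phi_t-V-\log\det(I+t\nabla\xi)]$. By convexity of $V$, this is at most $t$ times the left side of (4), plus $O(t^2)$. Letting $t\to0$ proves (4).

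For general $w$, multiply by a smooth cutoff $\chi(z/n)$ and use dominated convergence. This needs three integrability facts. First, $\eta\in L^2(\gamma)$. Second, $V(z+U)$ is $\nu$-integrable, since $\mathrm{KL}(q^*\|\pi)<\infty$ and $\nu\le M\gamma$. Third, $V=L-\eta-\log\nu$ is $\nu$-integrable, since $\nu/\gamma$ is bounded.

Now define
$$k(z)=\log\frac\gamma\pi(z),\qquad k^*(z)=\log\frac{q^*}\pi(z+U(z)),\qquad\Psi=\operatorname{tr}B-\log\det(I+B).$$
Then $V(z+U)-V(z)=k^*-k+\log\det(I+B)$ and $\operatorname{div}\xi=w\operatorname{tr}B+\langle\nabla w,U\rangle$. So (4) becomes
$$\mathbb E_\nu[wk]-\mathbb E_\nu[wk^*]\ \le\ -\Psi\,\mathbb E_\nu w-\mathbb E_\nu\langle\nabla w,U\rangle+M\,\mathbb E_\gamma[\eta\,\mathcal S\xi]. \tag{5}$$

*Step 2: the weight.* The choice $w=1$ would leave an error proportional to $|b|$, which may be huge. We tilt $w$ slightly to cancel it. Write $b=|b|v$ with $|v|=1$, and set
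$$y=\langle v,z\rangle,\qquad\varphi=\frac1{32\lambda},\qquad w=1+\omega\sin(\varphi y).$$
The hypothesis now reads $|\nabla F|\le\omega\varphi/8$. Since $\nu\le2\gamma$, we have $\mathbb E_\nu\cos(\varphi y)\ge1/2$ and $\mathbb E_\nu|\langle v,Bz\rangle|\le2|B|$. Hence
$$\mathbb E_\nu\langle\nabla w,U\rangle\ge\omega\varphi\,(|b|/2-2|B|).$$

Split $\xi=\xi_0+\xi_1+\xi_2$, where, with $B'=B+\omega\varphi|b|\,vv^\top$,
$$\xi_0=b+B'z,\qquad\xi_1=\omega(\sin\varphi y-\varphi y)\,b,\qquad\xi_2=\omega\sin(\varphi y)\,Bz .$$
The first field satisfies $\mathcal S\xi_0=\langle(b,\sqrt2B'),s\rangle$. By Theorem 5.3,
$$M\,\mathbb E_\gamma[\eta\,\mathcal S\xi_0]\le|\nabla F|\,(|b|+\sqrt2|B'|)\le\tfrac14\omega\varphi\,(|b|+|B|).$$
The other two satisfy, pointwise,
$$|\mathcal S\xi_1|\le\omega\varphi^3|b|\Big(\frac{y^4}6+\frac{y^2}2\Big),\qquad|\mathcal S\xi_2|\le\omega\varphi\big(|y|\,|z^\top Bz-\operatorname{tr}B|+|\langle v,Bz\rangle|\big).$$
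Gaussian moments, Hölder's inequality and (F2) give $\|\mathcal S\xi_1\|_2\le3\omega\varphi^3|b|$ and $\|\mathcal S\xi_2\|_2\le7\omega\varphi|B|$. By Cauchy–Schwarz, the right side of (5) is at most
$$-\frac\Psi2+\omega\varphi|b|\Big(-\frac12+\frac14+12\lambda\varphi^2\Big)+\omega\varphi|B|\Big(2+\frac14+28\lambda\Big)\ \le\ -\frac\Psi2+\omega|B| .$$

For $x>-1$ we have $x-\log(1+x)\ge x^2/(2+2|x|)$. Summing over the eigenvalues of $B$ gives $\Psi\ge|B|^2/(2+2|B|)$. So $-\Psi/2+\omega|B|$ is at most $0$ if $|B|\ge1$, and at most $\omega$ otherwise. Thus
$$\mathbb E_\nu[wk]\le\mathbb E_\nu[wk^*]+\omega. \tag{6}$$

*Step 3: removing the weight.* We have $\mathbb E_\gamma e^{-k}=\mathbb E_\gamma e^{-k^*}=1$. So, under $\gamma$, the negative parts of $k$ and $k^*$ have mean at most $1$ and second moment at most $2$. Also, $\mathrm{KL}(\nu\|\pi)\le\mathbb E_\nu k+\log M$ and $wk\ge(1-\omega)k-2\omega k^-$. Hence
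$$\mathbb E_\nu[wk]\ge(1-\omega)\,\mathrm{KL}(\nu\|\pi)-5\omega .$$
The function $j=(1+\omega)^2-w\nu/\gamma$ takes values in $[0,2]$ and has $\mathbb E_\gamma j\le4\omega$. By Cauchy–Schwarz,
$$\mathbb E_\nu[wk^*]=(1+\omega)^2\,\mathrm{KL}(q^*\|\pi)-\mathbb E_\gamma[jk^*]\le(1+\omega)^2\,\mathrm{KL}(q^*\|\pi)+4\sqrt\omega .$$
Substitute both bounds in (6), divide by $1-\omega$, and use $\omega\le1/8$. Taking the infimum over $q^*$ gives the claim. ∎

**Proof of Theorem 6.2.** The function $V$ is finite and convex, and $e^{-V}$ is integrable. So $V$ has a minimiser $x_0$. Adding a constant to $V$ does not affect the algorithm, so assume $V(x_0)=0$. Let $\pi_t=e^{-tV}/Z_t$, $J=\log_2R$ and $Q=4dJ$.

For $0<k\le1$, convexity gives $V(x_0+k(x-x_0))\le kV(x)$. Consequently $Z_{kt}\le k^{-d}Z_t$. Write $\mathrm{Ent}$ for differential entropy. Since Gaussians maximise entropy for a given second moment,
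$$\log Z_1\le\mathrm{Ent}(\pi)\le\mathrm{Ent}(\gamma)+d\log R .$$
So, for $t\in[1/R,1]$ and every Gaussian $q$,
$$\mathrm{KL}(q\|\pi_t)\le\mathrm{Ent}(\gamma)-\mathrm{Ent}(q)+t\,\mathbb E_qV+2d\log R .$$
Taking $q=\gamma$ gives $\mathrm{KL}(\gamma\|\pi_{1/R})\le Q$. Taking for $q$ the law of $x_0+(z-x_0)/R$ shows that the optimum $\mathrm{KL}^*$ of every such $\pi_t$ is at most $1+3d\log R\le Q$.

Run each of the $J+1$ stages with failure probability $\delta/(J+1)$ and
$$\Delta=6JQ,\qquad\omega=\frac{\zeta^2}{1024\,Q},\qquad\lambda=\frac\Delta\omega,\qquad\varepsilon=\frac\omega{256\lambda}.$$
Suppose that the stage for $\pi_t$ starts with $F\le\Delta$ and succeeds. By Lemma 6.1, the optimal wrapper $\nu$ at its end has $\mathrm{KL}(\nu\|\pi_t)$ at most $\zeta/2$ above the Gaussian optimum, and so at most $2Q$. Since $Z_{2t}\le Z_t$, (F1) with $f=tV/2$ gives
$$\mathrm{KL}(\nu\|\pi_{2t})-\mathrm{KL}(\nu\|\pi_t)\le t\,\mathbb E_\nu V\le2\,\mathrm{KL}(\nu\|\pi_t)+2\log\frac{Z_{t/2}}{Z_t}\le4Q+2d\le5Q .$$
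The same pair $(\nu,M)$ is feasible in the next stage, so the change of model raises $F$ by at most $5Q$. By induction, every stage starts with $F\le Q+5JQ\le\Delta$.

After the last stage, Lemma 4.4 and Theorem 5.4 give
$$\mathrm{KL}(\hat\nu\|\pi)\le\mathrm{KL}^*+\zeta/2+3\lambda\varepsilon\le\mathrm{KL}^*+\zeta,\qquad\hat M-1\le(\Delta+\varepsilon)/\lambda\le\zeta .$$
The numbers $P,\Delta,\lambda,1/\varepsilon$ are polynomial in $d,J,1/\zeta$, and $\kappa\le2$. The bound on evaluations follows from Theorem 5.4. ∎

**Proof of Theorem 6.3.** Let $A=4\sqrt d$. For a unit vector $v$, define the convex function
$$W_v(x)=\max\{0,\ \langle v,x\rangle-A,\ 2|x|-4A\}.$$
The model samples $x\sim\gamma$ and observes $0$ from a normal with mean $e^{A^2/2}W_v(x)$ and variance $1$. It is log-concave. The mean grows at most linearly in $x$, so the affine-exponential condition holds. With $H=e^{A^2}/2$,
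$$\mathrm{KL}(q\|\pi_v)=\mathrm{KL}(q\|\gamma)+H\,\mathbb E_qW_v^2+\log Z_v,\qquad Z_v=\mathbb E_\gamma e^{-HW_v^2}. \tag{7}$$
Here $1/2\le Z_v\le1$, since $W_v$ vanishes on $\{|x|\le A\}$. It follows that $\mathbb E_{\pi_v}|x|^2\le2d$. As $W_v\le2|x|$, we can take $\log R=O(d)$.

Let $q^*=\mathcal N(0,I-\frac34vv^\top)$, so that $\mathrm{KL}(q^*\|\gamma)<1/3$. Integrating the tail bound (F3) for $\langle v,x\rangle$ and for $|x|$ gives $\mathbb E_{q^*}W_v^2\le e^{-2A^2}+8e^{-3A^2/2}$. By (7), $\mathrm{KL}^*\le1$. This proves (a).

For (b), let $p_0$ be the model defined by $W_0=\max\{0,2|x|-4A\}$. The models $p_v$ and $p_0$ agree near $x$ unless $|x|\le3A$ and $\langle v,x\rangle\ge A$. For fixed $x$ and uniform $v$, this has probability at most $e^{-d/18}$. So an algorithm with at most $e^{d/36}$ queries behaves identically on $p_v$ and $p_0$, except with probability $e^{-d/36}$. Its output $q=\mathcal N(\mu,\Sigma)$ on $p_0$ is independent of $v$.

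If $\mathrm{KL}(q\|\gamma)\ge d/1000$, then (7) gives $\mathrm{KL}(q\|\pi_v)\ge d/2000$ for large $d$. Otherwise $|\mu|\le A/80$, and the eigenvalues $\sigma_i$ of $\Sigma$ satisfy $\sum_i((1-\sigma_i)^+)^2\le d/250$. Then
$$\mathbb E_v\big(1-\langle v,\Sigma v\rangle\big)^+\le\frac1d\sum_i(1-\sigma_i)^+\le\frac1{\sqrt{250}} .$$
So $\langle v,\Sigma v\rangle\ge3/4$ with probability at least $0.74$. In that case $q(\langle v,x\rangle\ge A+1)\ge e^{-0.7A^2}$ for large $d$, and hence $H\,\mathbb E_qW_v^2\ge d$.

Thus $\mathrm{KL}(q\|\pi_v)\ge d/2000$ with probability at least $1/2$ over $v$ and the coins of the algorithm. The same holds for some fixed $v$. ∎

**Proof of Theorem 6.4.** Below, $o(1)$ denotes a quantity that tends to $0$ with $c_0$, uniformly in $d$, $\lambda$ and the model. Assume $q=q_\theta=\gamma$. Let $q'=\mathcal N(\mu,\Sigma)$ satisfy $F(q')\le F(q)\le c_0$, and let $(a',M',\nu')$ describe its optimal wrapper.

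*The guides are close.* We have $M,M'=1+o(1)$. By (F1), both $q$ and $q'$ are within $o(1)$ of $\pi$ in $L^1$. In an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i^2$,
$$1-o(1)=\int\sqrt{qq'}=\prod_i\Big(\frac{2\sigma_i}{1+\sigma_i^2}\Big)^{1/2}\exp\Big(-\frac{\mu_i^2}{4(1+\sigma_i^2)}\Big).$$
Taking logarithms gives $\sum_i(\sigma_i-1)^2+|\mu|^2=o(1)$. So $q'=q_{\theta\oplus u}$ for $u=(\Sigma^{-1}\mu,(I-\Sigma^{-1})/\sqrt2)$, and $|u|=o(1)$. Put $X=\langle u,s\rangle$, $\psi=\log\mathbb Ee^X$ and $f=e^{X-\psi}-1$. We bound the two terms in the lower bound of Lemma 4.3.

*The linear term.* The variable $f-X+\psi$ is nonnegative. Its $L^2$ norm is at most $C|u|^2$ by the proof of Lemma 5.2. Since $\mathbb Ef=\mathbb EX=\mathbb E(\eta-\lambda)=0$,
$$\mathbb E[\eta f]=\mathbb E[\eta X]+\mathbb E[(\eta-\lambda)(f-X+\psi)]\le|\nabla F|\,|u|+C|u|^2\,\|(\eta-\lambda)^+\|_2 .$$
By Theorem 4.1, $\ell-\tau-\lambda=\log(\pi/q)+F(q)-\log M$. So $(\eta-\lambda)^+\le(\log(\pi/q))^++c_0$. Also,
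$$\mathbb E_q\big((\log(\pi/q))^+\big)^2\le4\int(\sqrt\pi-\sqrt q)^2=o(1).$$
Hence $\mathbb E[\eta f]\le|\nabla F|\,|u|+o(1)|u|^2$.

*The divergence term.* Where $a<1$, we have $\log(\pi/q)<\log M-F(q)-\lambda\le-\lambda$, and so $\pi<q/2$. Thus $q(a<1)=o(1)$. Likewise $q'(a'<1)=o(1)$. The set $E=\{a=a'=1\}$ therefore has $q(E)=1-o(1)$.

On $E$ we have $\nu\ge q$ and $\nu'/\nu=e^Y$, where $Y$ is $X$ plus a constant. Now $\mathbb EY^2\ge|u|^2$, and $\mathbb EY^4\le81(\mathbb EY^2)^2$ by (F2). The Paley–Zygmund inequality gives $q(|Y|\ge|u|/2)\ge1/144$. For small $c_0$, (F1) then yields
$$\mathrm{KL}(\nu'\|\nu)\ge\mathbb E_q\big[\mathbf 1_E\,(e^{Y/2}-1)^2\big]\ge c|u|^2 .$$

By Lemma 4.3 and $M'\le2$,
$$F(q')-F(q)\ge(c-o(1))|u|^2-2|\nabla F|\,|u|\ge-C|\nabla F|^2$$
once $c_0$ is small enough. Taking the infimum over $q'$ proves the theorem. ∎
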